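# Global Convergence of Thompson Sampling for Gaussian Process Optimization without Forced Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process Thompson Sampling on a fixed function with noisy evaluations. There is no forced exploration and no inflation of the posterior, and the hyper-parameters may be refitted from all the data. We prove that the algorithm does not get stuck at a local optimum. The result covers the Gaussian kernel and Matérn kernels with $\nu>2d$ in every dimension $d$, every sufficiently smooth function with nondegenerate critical points, and every rule for choosing hyper-parameters from a compact set. The regret is almost surely $O(\sqrt T\log^{5/2}T)$, and the exponent $1/2$ is exact unless the maximizer is a corner of the domain. With fixed hyper-parameters, the conditional probability that the $t$-th query is farther than $t^{-1/4}\log^2t$ from the global maximizer is at most $t^{-1+o(1)}$. For a degenerate global maximum we obtain rates that depend on its flatness.

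## 1. Introduction

Suppose we wish to locate the maximizer $x^*$ of an unknown function $f$ on a box $\mathcal X\subset\mathbb R^d$ from noisy evaluations. Thompson Sampling (TS) fits a Gaussian process (GP) to the data, draws a function from the posterior, and evaluates $f$ at the maximizer $x_t$ of the draw. Its performance can be measured by $\|x_t-x^*\|$ or by the regret
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad f^*=f(x^*).$$

Basu and Ghosh (2017) asked how fast $x_t$ approaches $x^*$, and how the answer depends on the shape of $f$. They were concerned that TS could settle at a local optimum when the noise is large, so they changed the algorithm in two ways. A fraction $\xi>0$ of the queries is drawn uniformly, and the hyper-parameters are estimated from those queries alone. The price is linear regret. Their argument also needs a positive lower bound on the least eigenvalue of a normalized Gram matrix of growing dimension. That matrix has bounded trace, so the bound is unavailable, and we do not use their estimates. We ask whether the two changes are needed at all.

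The later literature gives partial answers. If $f$ is drawn from exactly the prior that the algorithm uses, then $x_t$ and $x^*$ have the same conditional law, and regret bounds follow (Russo and Van Roy, 2014). In that setting Takeno and Iwazaki (2026) obtain $\tilde O(\sqrt T)$, building on Scarlett (2018) and Iwazaki (2025). These results do not apply to a given function or to wrong hyper-parameters.

For a given $f$, Chowdhury and Gopalan (2017) and Roy et al. (2026) inflate the posterior variance by an unbounded factor, in the manner of Agrawal and Goyal (2013). For Matérn kernels the resulting regret bound is $\tilde O(T^{(2\nu+3d)/(4\nu+2d)})$. Wang et al. (2026) need no inflation, but their evaluations are noiseless. In linear bandits, uninflated TS can fail (Hamidi and Bayati, 2020). Abeille et al. (2025) prove that it succeeds on smooth, strongly convex action sets, where there are no suboptimal local maxima. Guarantees under unknown hyper-parameters have typically been obtained by modifying the estimates (Bull, 2011; Wang and de Freitas, 2014; Berkenkamp et al., 2019).

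The difficulty is as follows. Under adaptive sampling, general confidence bounds allow the posterior mean at $x^*$ to be too low by $\sqrt{C\log t}$ posterior standard deviations or more. Some adaptive designs do produce errors of this order (Lai and Wei, 1982). The resulting lower bound on the chance of trying $x^*$ is $t^{-C/2}$, which may be summable.

We show that TS does not produce such a design. Its randomization drives the queries to the critical points of $f$, and around those points the design has a predictable shape. This reduces the error to $o(\sqrt{\log t})$ standard deviations, which is enough to escape. To our knowledge, this gives the first rate of global convergence for unmodified GP Thompson Sampling on a fixed multimodal function with noisy evaluations in general dimension.

Section 2 states the algorithm and the results. Section 3 collects preliminary estimates, and Section 4 proves the theorems. Section 5 concludes. The supporting results are proved in the Appendix.

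## 2. The Algorithm and the Main Results

We take $\mathcal X=[-1,1]^d$ and regard $f$ as deterministic.

### 2.1 Gaussian Processes and Kernel Functions

Write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Write $k\preceq k'$ if $k'-k$ is positive semidefinite. In that case $\|h\|_{k'}\le\|h\|_k$.

Our main examples are the Gaussian (RBF) and Matérn kernels with amplitude $\ell_0$ and length scales $\ell_1,\dots,\ell_d$. Their spectral densities are proportional to
$$\exp\Big(-\tfrac12\sum_i\ell_i^2\omega_i^2\Big)\qquad\text{and}\qquad\Big(2\nu+\sum_i\ell_i^2\omega_i^2\Big)^{-\nu-d/2}.$$

### 2.2 Thompson Sampling without Forced Exploration

**Algorithm 1.** For $t=1,2,\dots$:

1. Choose a kernel $k_t$ and a noise level $\sigma_t$ using the past.
2. Draw $g_t$ from the posterior given $(x_s,y_s)_{s<t}$, computed with prior $GP(0,k_t)$ and noise variance $\sigma_t^2$.
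3. Choose $x_t\in\arg\max_{\mathcal X}g_t$ by a measurable rule and observe $y_t=f(x_t)+\varepsilon_t$.

Let $P_t$ and $E_t$ denote conditioning on everything before the draw of $g_t$. Given this information and $g_t$, we assume that $\varepsilon_t$ is $\sigma$-sub-Gaussian, meaning that the conditional mean of $e^{\lambda\varepsilon_t}$ is at most $e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. The true $\sigma$ may be much larger than $\sigma_t$.

### 2.3 Estimation of Hyper-Parameters

Step 1 may use marginal likelihood, cross-validation or any other rule. The estimates need not converge. We only restrict their range.

**Assumption 1.** The $\sigma_t$ lie in a fixed compact subset of $(0,\infty)$, and $\underline k\preceq k_t\preceq\bar k$ for fixed kernels with RKHSs $\underline{\mathcal H}\subset\mathcal H$. Moreover:

(a) $\mathcal H$ embeds continuously in the Hölder space $C^\beta(\mathcal X)$ for some non-integer $\beta>2d$.

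(b) Any prescribed values and gradients at finitely many points are attained by some element of $\underline{\mathcal H}$.

### 2.4 Main Results

The function need not belong to the RKHS.

**Assumption 2.** We have $f\in C^2(\mathcal X)$. There are $a\in\big(\frac d{2\beta+d},\frac15\big)$ and $M<\infty$ such that, for every $n\ge1$, some $f_n\in\underline{\mathcal H}$ satisfies
$$\|f_n\|_{\underline{\mathcal H}}^2+n\|f-f_n\|_{C^2}^2\le Mn^a .$$

To treat interior and boundary points together, write $x=\cos u$ coordinatewise, with $u=u(x)\in[0,\pi]^d$. Throughout, $\nabla h(x)$ and $\nabla^2h(x)$ denote the gradient and Hessian of $h\circ\cos$ at $u(x)$. A point $z$ is *critical* if $\nabla f(z)=0$. It is *nondegenerate* if, in addition, $\nabla^2f(z)$ is invertible.

In the interior these are the usual notions. A boundary point is critical if it is critical for the restriction of $f$ to its open face. It is nondegenerate if that restriction has an invertible Hessian there and the partial derivatives normal to the face are nonzero.

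**Assumption 3.** The maximizer $x^*$ is unique, the set $Z$ of critical points is finite, and every point of $Z\setminus\{x^*\}$ is nondegenerate.

Constants may depend on $f$, $\sigma$ and the objects in the assumptions. They do not depend on the rule used in Step 1.

**Theorem 1.** *Let Assumptions 1–3 hold and let $x^*$ be nondegenerate. There are constants $C,\kappa$ such that for every $p\in(0,1/2]$, with probability at least $1-p$, for all $T\ge2$,*
$$\sum_{t\le T}\|x_t-x^*\|^4\le C\big(\log^5T+p^{-\kappa}\big),\qquad R_T\le C\big(\sqrt T\log^{5/2}T+p^{-\kappa}\big).$$
*If $x^*$ is not a vertex of $\mathcal X$, then $\log R_T/\log T\to1/2$ almost surely.*

The next theorem concerns a single iterate. For $\Lambda\ge1$, call round $t$ *$\Lambda$-steady* if $k_t\preceq\Lambda k_s$ and $\sigma_t^2\le\Lambda\sigma_s^2$ for all $s\in[t/2,t]$. With fixed hyper-parameters every round is $1$-steady.

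**Theorem 2.** *Under the hypotheses of Theorem 1, fix $\Lambda\ge1$ and $\theta>0$. There is $\kappa$ such that for every $p\in(0,1/2]$, with probability at least $1-p$, every $\Lambda$-steady round $t\ge p^{-\kappa}$ satisfies*
$$P_t\big(\|x_t-x^*\|>t^{-1/4}\log^2t\big)\le t^{-1/\Lambda+\theta}.$$
*If all rounds are $\Lambda$-steady, then $P(\|x_t-x^*\|>t^{-1/4}\log^2t)=O(t^{-c})$ for some $c>0$.*

For flat maxima we use the sharpness measure of Basu and Ghosh (2017),
$$\delta_\epsilon=\inf_{\|x-x^*\|>\epsilon}\big(f^*-f(x)\big).$$

**Theorem 3.** *Let Assumptions 1–3 hold. There is $C$, and for each $\epsilon\in(0,1)$ there is $\kappa$, such that for every $p\in(0,1/2]$, with probability at least $1-p$, for all $T\ge2$,*
$$\#\{t\le T:\|x_t-x^*\|>\epsilon\}\le C\,T^{2a}/\delta_\epsilon^2+p^{-\kappa}.$$
*In particular $R_T/T\to0$ almost surely. If $|\nabla f(x)|\ge c\|x-x^*\|^q$ near $x^*$, then, in the same sense and for suitable $C,\kappa$,*
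$$\sum_{t\le T}\|x_t-x^*\|^{4q}\le C\big(T^{4a}\log T+p^{-\kappa}\big).$$

### 2.5 Discussion

The assumptions hold in the standard examples.

**Proposition 1.** *Let $(\ell_0,\dots,\ell_d,\sigma_t)$ be chosen from a compact subset of $(0,\infty)^{d+2}$.*

*(a) The Gaussian kernel satisfies Assumption 1 with $\beta$ arbitrarily large. Assumption 2 holds with $a$ arbitrarily small if $f$ extends to an entire function with $|f(z)|\le Ce^{C\|z\|^2}$. This class includes polynomials, finite Gaussian mixtures, and the RKHS and almost every sample path of any Gaussian kernel.*

*(b) The Matérn kernel with $\nu>2d$ satisfies Assumption 1, and all rounds are $\Lambda$-steady for a fixed $\Lambda$. Assumption 2 holds for $f$ in the RKHS, and for $f\in C^r$ with $r>(4\nu+2d+2)/5$.*

*(c) For any $f\in C^2$ and almost every $b\in\mathbb R^d$, the function $f(x)+b\cdot x$ satisfies Assumption 3 and has a nondegenerate maximizer.*

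Thus, for these kernels and generic smooth functions, no amount of noise traps TS at a local optimum. Multiplying $k_t$ and $\sigma_t^2$ by the same constant rescales the posterior covariance and leaves the mean unchanged. The theorems therefore hold even if the posterior is *deflated* by a constant factor.

Both exponents in Theorem 2 are sharp. Take fixed hyper-parameters. For an interior maximizer, the same bound with radius $t^{-1/4-c}$ would make the regret exponent smaller than $1/2$, contrary to Theorem 1. For Matérn kernels, $t^{-1+\theta}$ cannot be replaced by a summable sequence (Remark 1).

The constants depend on $f$, so there is no conflict with the minimax lower bounds of Scarlett et al. (2017). Polynomial dependence on $1/p$ is known to be unavoidable for TS in a Bayesian two-armed example (Takeno and Iwazaki, 2026).

## 3. Preliminaries

Assumptions 1–3 are in force from now on. The letters $C,c$ denote positive deterministic constants, independent of $t$ and $p$, which may change from line to line. We fix $p\le p_0$, where $p_0$ is a sufficiently small constant, and put $L_t=\log(t/p)$. It suffices to prove the theorems for such $p$ with probability $1-10p$. Replacing $p$ by a fixed power of itself then gives the stated form.

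**Geometry.** Let $\rho(x,z)=\|u(x)-u(z)\|\ge\|x-z\|$ and $\rho(x)=\min_{z\in Z}\rho(x,z)$. For $h\in C^2(\mathcal X)$, Taylor's formula gives
$$\begin{aligned}|h(x)-h(z)-\nabla h(z)\cdot(u(x)-u(z))|&\le C\|h\|_{C^2}\rho(x,z)^2,\\ |\nabla h(x)-\nabla h(z)|&\le C\|h\|_{C^2}\rho(x,z).\end{aligned}\tag{1}$$
Since $h\circ\cos$ is defined on all of $\mathbb R^d$, one gradient step gives
$$|\nabla h(x)|^2\le C\|h\|_{C^2}\big(\max h-h(x)\big).\tag{2}$$
In particular $x^*\in Z$ and $\nabla g_t(x_t)=0$.

By Assumption 1(b) there is a linear map $J:C^2\to\underline{\mathcal H}$ such that $Jh$ and $h$ have the same values and gradients on $Z$, and $\|Jh\|_{\underline{\mathcal H}}\le C\|h\|_{C^2}$.

**The posterior.** Write $g_t=\mu_t+\chi_t$, where $\mu_t$ is the posterior mean. The RKHS norm of the posterior covariance is
$$\|h\|_t^2=\|h\|_{k_t}^2+\sigma_t^{-2}\sum_{s<t}h(x_s)^2.$$
If $Q$ is a finite linear combination of values and first derivatives, the posterior standard deviation of $Qg_t$ is
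$$\mathrm{sd}_t(Q)=\sup\{|Qh|:\|h\|_t\le1\}.\tag{3}$$
Let $v_t(x)^2$ be the posterior variance of $g_t(x)$. Let $w_t(x)^2$ be the sum of the posterior variances of the coordinates of $\nabla g_t(x)$.

In the fixed space $\mathcal H$, put $\phi(x)=\bar k(\cdot,x)$ and
$$G_t=\sum_{s<t}\phi(x_s)\otimes\phi(x_s),\qquad V_t=I+G_t,\qquad S_t=\sum_{s<t}\varepsilon_s\phi(x_s).$$
Write $\|h\|_A^2=\langle h,Ah\rangle_{\mathcal H}$ for an operator $A$, and let $\bar v_t(x)=\|\phi(x)\|_{V_t^{-1}}$. This quantity is nonincreasing in $t$. Assumption 1 gives
$$\|h\|_{C^\beta}\le C\|h\|_{V_t}\le C\|h\|_t,\qquad v_t\le C\bar v_t\le C,\qquad w_t\le C.\tag{4}$$
By (1), (3) and (4),
$$w_t(z)\le w_t(x)+C\rho(x,z),\qquad v_t(z)\le v_t(x)+\rho(x,z)w_t(x)+C\rho(x,z)^2.$$
Hence $v_t$ and $w_t$ are $C$-Lipschitz for $\rho$, and
$$v_t(z)^2+w_t(z)^4\le C\big(v_t(x)^2+w_t(x)^4+\rho(x,z)^4\big).\tag{5}$$

Fix $\alpha\in(0,\min\{1,\beta-2\})$. The first lemma controls a posterior draw.

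**Lemma 1.** *We have $P_t(\|\chi_t\|_{C^{2+\alpha}}>r)\le Ce^{-cr^2}$. With $P_t$-probability at least $1-(p/t)^4$, for all $x$,*
$$\|\chi_t\|_{C^2}\le C\sqrt{L_t},\quad|\chi_t(x)|\le C\sqrt{L_t}\,v_t(x)+\frac pt,\quad|\nabla\chi_t(x)|\le C\sqrt{L_t}\,w_t(x)+\frac pt.\tag{6}$$

The analysis is organized around how far the queries have strayed from $Z$. Define
$$n_t=L_t^5+\sum_{s<t}\rho(x_s)^4,\qquad B_t=L_t+n_t^a,\qquad\eta_t=n_t^{(a-1)/2}.$$
Both $n_t$ and $B_t$ are increasing, and $B_t\le2n_t^{1/5}$. Decreasing $p_0$ makes all $\eta_t$ as small as we wish.

Let $h_t=f_{n_t}+J(f-f_{n_t})$. By Assumption 2 and (1),
$$\|h_t\|^2_{\underline{\mathcal H}}\le Cn_t^a,\quad\|f-h_t\|_{C^2}\le C\eta_t,\quad|f-h_t|\le C\eta_t\rho^2,\quad|\nabla(f-h_t)|\le C\eta_t\rho.\tag{7}$$

**Lemma 2.** *We have $\|\mu_t-h_t\|_t^2\le C\big(n_t^a+\|S_t\|^2_{V_t^{-1}}\big)$.*

For each $j=(j_z)\in\{0,1,2,\dots\}^Z$, define a deterministic self-adjoint operator $W_j$ on $\mathcal H$ by
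$$\|h\|_{W_j}^2=\|h\|_{\mathcal H}^2+\sum_{z\in Z}\big(4^{j_z}h(z)^2+2^{j_z}|\nabla h(z)|^2\big).$$

The next lemma says that queries near $Z$ carry little information beyond the values and gradients on $Z$. Localizing the information gain near a maximizer is due to Iwazaki (2025). Splitting the determinant by a finite-dimensional projection follows Vakili et al. (2021).

**Lemma 3.** *For $W=I$ and for every $W=W_j$,*
$$\log\det(I+W^{-1}G_t)\le C\log\big(1+\operatorname{tr}(W^{-1}G_t)\big)+Cn_t^a .$$

**The good event.** We use two martingale inequalities. The first is the self-normalized bound of Abbasi-Yadkori et al. (2011) in its Hilbert space form (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). For a deterministic bounded $W\succeq I$, with probability at least $1-p$, for all $t$,
$$\|S_t\|^2_{(W+G_t)^{-1}}\le\sigma^2\big(\log\det(I+W^{-1}G_t)+2\log(1/p)\big).\tag{8}$$

For the second, let $Y_s\in[0,1]$ be determined by the end of round $s$. The exponentials of $\sum(Y_s-2E_sY_s)$ and $\sum(\frac12E_sY_s-Y_s)$ are supermartingales. By Ville's inequality, with probability at least $1-2p$, for all $t$,
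$$\tfrac12\sum_{s\le t}E_sY_s-\log\tfrac1p\le\sum_{s\le t}Y_s\le2\sum_{s\le t}E_sY_s+\log\tfrac1p.\tag{9}$$

Put $\tau_s=L_s^{-3/\alpha}$. Let $\Omega_p$ be the event on which the following all hold:

- (6), for every $t$.
- (8), for every $W_j$, with $p$ replaced by $p\prod_z(j_z+2)^{-2}$.
- (9), for the four sequences $c\,v_s(x_s)^2$, $c\,w_s(x_s)^4$, $\mathbf 1\{g_s(x^*)\ge f^*\}$ and $\mathbf 1\{\max g_s\ge f^*+\tau_s\}$.

A union bound gives $P(\Omega_p)\ge1-10p$.

## 4. Proofs of the Theorems

### 4.1 Outline

There are two main steps. The first shows that TS learns the gradient wherever it samples. An uncertain gradient makes the maximizers of independent draws spread out, and this spread shows up as uncertainty about the values at those maximizers. Abeille et al. (2025) use curvature in a related way to obtain exploration without optimism in linear bandits. Our inequality needs no convexity.

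**Lemma 4.** *For every $t$,*
$$E_t\,w_t(x_t)^4\le C\big(\|\mu_t\|_{C^2}^2+L_t\big)\big(L_t\,E_tv_t(x_t)^2+t^{-2}\big).$$

Summing over rounds shows that most queries are nearly critical for $f$.

**Lemma 5.** *On $\Omega_p$, for all $t$ and $x$,*
$$|g_t(x)-f(x)|\le C\sqrt{B_t}\,v_t(x)+C\eta_t\rho(x)^2+p/t,\tag{10}$$
$$\sum_{s\le t}\bar v_s(x_s)^2\le CB_t,\qquad\sum_{s\le t}w_s(x_s)^4\le CB_t^2L_t,\qquad\sum_{s\le t}|\nabla f(x_s)|^4\le CB_t^4L_t.\tag{11}$$
*For $\gamma>0$ and $p\le p_0(\gamma)$, with $C$ independent of $\gamma$,*
$$\#\{s\le t:g_s(x_s)\ge f(x_s)+\gamma\}\le CB_t^2/\gamma^2.\tag{12}$$

The second step uses this to identify the shape of the design. After $m$ visits near a critical point, the information about the value there is of order $m$, and the information about the gradient is of order $\sqrt m$, up to powers of $n_t$. So $V_t$ is comparable to one of the deterministic operators $W_j$. This is a weak form of the stability condition of Lai and Wei (1982), and it removes the term $\log t$ from the confidence bound.

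**Lemma 6.** *Assign each query to a $\rho$-nearest point of $Z$, and let $m_z$ count the queries before round $t$ that are assigned to $z$. On $\Omega_p$, for all $t$, $z\in Z$ and $h\in\mathcal H$,*
$$m_zh(z)^2+\sqrt{m_z}\,|\nabla h(z)|^2\le Cn_t^2\|h\|_{V_t}^2,\tag{13}$$
$$\|\mu_t-h_t\|_t^2\le C\big(n_t^a+\log(1/p)\big).\tag{14}$$

If TS were trapped, we would have $n_t=O(\log^5t)$. Since $5a<1$, the right side of (14) would then be $o(\log t)$, and TS would escape. We now make this precise. All arguments in the rest of this section take place on $\Omega_p$.

### 4.2 Escape from Local Optima

Fix $\gamma>0$. We claim that for some $\kappa\ge1$,
$$\max g_t\ge f^*-2\gamma\qquad\text{for all }t\ge p^{-\kappa}.\tag{15}$$
In this subsection the constants, including $\kappa$ and $p_0$, may depend on $\gamma$.

Let $U=\{f>f^*-\gamma\}$ and $N_t=\#\{s<t:x_s\in U\}$. By nondegeneracy and compactness, $\rho(x)\le C|\nabla f(x)|$ outside $U$. Using (11) and $L_t\le n_t^{1/5}$,
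$$n_t\le L_t^5+CN_t+CB_t^4L_t\le C\big(L_t^5+N_t+n_t^{4a+1/5}\big).$$
Since $4a+1/5<1$, it follows that
$$n_t\le C(L_t^5+N_t).\tag{16}$$

Suppose that $t\ge2$ and $N_t\le L_t^5$. Then $n_t\le CL_t^5$ and $B_t\le CL_t$. Let $\bar\Phi$ be the standard normal tail, which satisfies $\bar\Phi(y)\ge ce^{-y^2}$. Since $h_s(x^*)=f^*$, (3) and (14) give, for all $s<t$,
$$P_s\big(g_s(x^*)\ge f^*\big)\ge\bar\Phi\big(\|\mu_s-h_s\|_s\big)\ge p^C\exp(-CL_t^{5a})\ge p^{C'}t^{-1/2}.$$
The last step uses $5a<1$.

By (9), at least $\frac14p^{C'}\sqrt t-L_t$ rounds $s<t$ have $g_s(x^*)\ge f^*$. In each of them either $x_s\in U$ or $g_s(x_s)\ge f(x_s)+\gamma$. By (12),
$$\tfrac14p^{C'}\sqrt t\le L_t+N_t+CL_t^2\le CL_t^5\le C(t/p)^{1/4}.$$
This forces $t<p^{-\kappa}$ for a suitable $\kappa$.

For $t\ge p^{-\kappa}$ we therefore have $N_t>L_t^5$, and so $n_t\le CN_t$ by (16). By (11), some $s<t$ with $x_s\in U$ satisfies
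$$v_t(x_s)^2\le C\bar v_t(x_s)^2\le C\bar v_s(x_s)^2\le CB_t/n_t.$$
Now (10) and $B_t\le2n_t^{1/5}$ give
$$g_t(x_s)\ge f^*-\gamma-Cn_t^{-3/10}-C\eta_t-p.$$
For small $p_0$ this proves (15).

### 4.3 Proofs of Theorems 1 and 3

The upper bounds are trivial for $T<p^{-\kappa}$. For larger $T$ we have $L_T\le2\log T$.

Apply (15) with $\gamma=\delta_\epsilon/4$. If $t\ge p^{-\kappa}$ and $\|x_t-x^*\|>\epsilon$, then $g_t(x_t)\ge f(x_t)+\delta_\epsilon/2$. By (12),
$$\#\{p^{-\kappa}\le t\le T:\|x_t-x^*\|>\epsilon\}\le CB_T^2/\delta_\epsilon^2,\tag{17}$$
with $C$ independent of $\epsilon$.

Since $n_T\le CT$, we have $B_T\le CT^a$. This gives the first bound of Theorem 3. As $p$ and $\epsilon$ are arbitrary, $R_T/T\to0$ almost surely. For the second bound, fix $\epsilon$ so small that the gradient condition holds within distance $\epsilon$ of $x^*$. Use (11) for the queries within that distance and (17) for the others. This proves Theorem 3.

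Now let $x^*$ be nondegenerate, and put $r(x)=\rho(x,x^*)$ and $\Delta(x)=f^*-f(x)$. The Hessian at $x^*$ is negative definite and $x^*$ is the only maximizer, so
$$c\,r(x)^2\le\Delta(x)\le C\,r(x)^2\qquad(x\in\mathcal X).\tag{18}$$
The inequality $\rho\le C|\nabla f|$ now holds everywhere, so (16) holds without the term $N_t$. Hence
$$n_t\le CL_t^5,\qquad B_t\le CL_t.\tag{19}$$

Fix $\epsilon$ so small that $r(x)=\rho(x)$ whenever $\|x-x^*\|\le\epsilon$. By (17) and (19),
$$\sum_{p^{-\kappa}\le t\le T}r(x_t)^4\le n_{T+1}+CB_T^2\le C\log^5T.\tag{20}$$
This gives the first bound of Theorem 1. The second follows from (18), (20) and the Cauchy–Schwarz inequality.

If $x^*$ is not a vertex, choose $h\in\mathcal H$ with $h(x^*)=0$ and $\nabla h(x^*)\ne0$. Then $h^2\le C\Delta$, so $\|h\|^2_{V_{T+1}}\le C(1+R_T)$. By (17) and (19), at least half of the first $T$ queries are assigned to $x^*$ once $T$ is large. Now (13) gives
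$$\sqrt T\le C(1+R_T)\log^{10}T.$$
Since $p$ is arbitrary, $\log R_T/\log T\to1/2$ almost surely. ∎

### 4.4 Proof of Theorem 2

Fix a $\Lambda$-steady round $t$. Here $o(1)$ denotes a deterministic quantity that tends to zero, uniformly in $x$, as $\log(1/p)/\log t\to0$. We take this ratio small. Constants may depend on $\Lambda$.

For $s\in[t/2,t]$, steadiness gives $\|h\|_s^2\le\Lambda\|h\|_t^2$. Together with (14) and (19), this yields
$$\mathrm{sd}_t\le\sqrt\Lambda\,\mathrm{sd}_s,\qquad\|\mu_s-h_s\|_s=o(\sqrt{\log t}),\qquad\eta_s=o(1).\tag{21}$$

*Step 1: the variances at $x^*$.* By (11), (19) and (20), some $s\in[t/2,t]$ has
$$v_s(x_s)^2+w_s(x_s)^4+r(x_s)^4\le Ct^{-1}\log^5t.$$
By (5) and (21),
$$v_t(x^*)^2+w_t(x^*)^4\le Ct^{-1}\log^5t.\tag{22}$$

*Step 2: the variance elsewhere.* If $\max g_s\ge f^*+\tau_s$, then $g_s(x_s)-f(x_s)\ge\Delta(x_s)+\tau_s$. For small $p_0$, the last two terms of (10) at $x_s$ are at most $\Delta(x_s)$ and $\tau_s/2$. So $B_sv_s(x_s)^2\ge c\tau_s^2$. By (11) and (19), there are at most $CL_t^{2+6/\alpha}$ such rounds up to $t$.

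By (9), some $s\in[t/2,t]$ therefore has $P_s(\max g_s\ge f^*+\tau_s)\le t^{-1+o(1)}$. Each $g_s(x)$ is conditionally Gaussian, so for this $s$ and all $x$,
$$f^*+\tau_s-\mu_s(x)\ge(1-o(1))\sqrt{2\log t}\;v_s(x).$$
On the other hand, (3), (7), (18) and (21) give
$$f^*-\mu_s(x)\le(1+o(1))\Delta(x)+o(\sqrt{\log t})\,v_s(x).$$
Put $b_t=\sqrt{\Lambda/(2\log t)}$. Combining the last two displays,
$$v_t(x)\le(1+o(1))\,b_t\big(\Delta(x)+C\log^{-3/\alpha}t\big).\tag{23}$$

*Step 3: the Taylor remainder at $x^*$.* For $x\ne x^*$, define
$$Q_xh=\frac{h(x)-h(x^*)-\nabla h(x^*)\cdot(u(x)-u(x^*))}{\Delta(x)}.$$
Then $Q_xf=-1$ and $|Q_xh|\le C\|h\|_{C^2}$. We claim that
$$\sup_x\mathrm{sd}_t(Q_x)\le(1+o(1))\,b_t.\tag{24}$$

Let $r_0=\log^{-1/\alpha}t$. For $r(x)\ge r_0$ the claim follows from (22) and (23).

For $r(x)<r_0$, let $e=(u(x)-u(x^*))/r(x)$ and define $x'$ by $u(x')=u(x^*)+r_0e$. This point lies in $[0,\pi]^d$ when $r_0$ is small. For both $y=x$ and $y=x'$,
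$$\frac{\Delta(y)}{r(y)^2}Q_yh=\tfrac12e^\top\nabla^2h(x^*)e+O\big(r_0^\alpha\|h\|_{C^{2+\alpha}}\big),\qquad\frac{\Delta(y)}{r(y)^2}=-\tfrac12e^\top\nabla^2f(x^*)e+o(1).$$
By (3) and (4), $\mathrm{sd}_t(Q_x)\le(1+o(1))\,\mathrm{sd}_t(Q_{x'})+C/\log t$. This proves (24).

The embedding $C^{2+\alpha}\subset C^2$ is compact, and so is its adjoint. Hence $\{Q_x\}$ is totally bounded in the dual of $C^{2+\alpha}$. For $\lambda>0$, take a deterministic $\lambda$-net of this family, of size $K_\lambda$. By Lemma 1 and (24),
$$E_t\sup_x|Q_x\chi_t|\le CK_\lambda b_t+C\lambda.$$
So this expectation is $o(1)$. The Borell–TIS inequality now gives, for each fixed $\lambda\in(0,1/2)$,
$$P_t\Big(\sup_xQ_x\chi_t\ge1-2\lambda\Big)\le t^{-(1-2\lambda)^2/\Lambda+o(1)}.\tag{25}$$

*Step 4: conclusion.* Let $\epsilon_t=t^{-1/4}\log^2t$. By (22), $w_t(x^*)\le C\epsilon_t\log^{-3/4}t$. By (7), (21) and (24), it follows that $Q_x\mu_t=-1+o(1)$ and $|\nabla\mu_t(x^*)|=o(\epsilon_t)$.

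Suppose $\|x_t-x^*\|>\epsilon_t$. Then $r(x_t)>\epsilon_t$, and
$$0\le\frac{g_t(x_t)-g_t(x^*)}{\Delta(x_t)}\le-1+o(1)+Q_{x_t}\chi_t+\frac{C|\nabla\chi_t(x^*)|}{\epsilon_t}.$$
The last term exceeds $\lambda$ with $P_t$-probability at most $C\exp(-c\lambda^2\log^{3/2}t)$. Otherwise the event in (25) occurs. Choosing $\lambda$ small and then $\kappa$ large proves the first assertion. For the second, take $\theta=1/(2\Lambda)$ and $p=t^{-1/\kappa}$, and take expectations. ∎

**Remark 1.** For Matérn kernels, (23) shows that $\sup_xv_t(x)\to0$ almost surely. If an open set contained only finitely many queries, a smooth bump supported in it and vanishing at those queries would contradict this through (3). So every nonempty open subset of $\mathcal X$ is visited infinitely often. By the conditional Borel–Cantelli lemma, $\sum_tP_t(\|x_t-x^*\|>\epsilon)=\infty$ almost surely for every $\epsilon<1$. In particular, $x_t$ converges to $x^*$ in probability but not almost surely.

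## 5. Conclusion

For smooth kernels and generic smooth functions, Thompson Sampling finds the global maximizer without forced exploration, posterior inflation or consistent hyper-parameter estimates. Up to logarithms, its regret is at most $\sqrt T$ and its iterates approach $x^*$ at rate $t^{-1/4}$.

The results have three limitations. First, the condition $\nu>2d$ comes from the proof, and it admits the Matérn-$5/2$ kernel only for $d=1$. Second, we do not treat degenerate suboptimal critical points, and we do not claim that the rates in Theorem 3 are optimal. Third, because of the term $p^{-\kappa}$, Theorem 1 gives only $ER_T=O(T^{1-c})$ for some $c>0$.

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

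M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

K. Basu and S. Ghosh. Adaptive rate of convergence of Thompson sampling for Gaussian process optimization. arXiv:1705.06808, 2017.

F. Berkenkamp, A. Schoellig and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.

A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

N. Hamidi and M. Bayati. On worst-case regret of linear Thompson sampling. arXiv preprint, 2020.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

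S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

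Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

## Appendix

### Proof of Lemma 1

By (4), $\chi_t$ has mean-square derivatives up to order two. Their variances are at most $C$, and their increments have standard deviation at most $C\|x-x'\|^{\min\{1,\beta-2\}}$. Kolmogorov's continuity theorem gives $E_t\|\chi_t\|_{C^{2+\alpha}}\le C$. Gaussian concentration then gives the tail bound, and with it the first part of (6).

Take a $\rho$-net of mesh $(p/t)^2$ with at most $C(t/p)^{2d}$ points. A Gaussian union bound gives the other two inequalities on the net, without the terms $p/t$. Since $v_t$ and $w_t$ are Lipschitz, passing to an arbitrary $x$ costs at most $C\sqrt{L_t}(p/t)^2\le p/t$. ∎

### Proof of Lemma 2

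The posterior mean satisfies $\langle\mu_t,\psi\rangle_t=\sigma_t^{-2}\sum_{s<t}y_s\psi(x_s)$ for every $\psi$ in the RKHS of $k_t$. Hence
$$\langle\mu_t-h_t,\psi\rangle_t=-\langle h_t,\psi\rangle_{k_t}+\sigma_t^{-2}\sum_{s<t}(f-h_t)(x_s)\psi(x_s)+\sigma_t^{-2}\langle S_t,\psi\rangle_{\mathcal H}.$$
By (7), $\|h_t\|_{k_t}^2\le Cn_t^a$ and $\sum_{s<t}(f-h_t)(x_s)^2\le C\eta_t^2n_t=Cn_t^a$. By (4), the last term is at most $C\|S_t\|_{V_t^{-1}}\|\psi\|_t$. Apply Cauchy–Schwarz to the first two terms and take the supremum over $\|\psi\|_t\le1$. ∎

### Proof of Lemma 3

Put $n=n_t$, $a_0=d/(2\beta+d)<a$ and $\lambda=n^{(a_0-1)/2}\le1$. We first construct a finite set $F$ with $Z\subset F\subset\mathcal X$ such that
$$|F|\le Cn^{a_0},\qquad\operatorname{dist}(x,F)^\beta\le C\lambda\,\rho(x)^2\quad(x\in\mathcal X).\tag{26}$$

Start with $Z$. For each $z\in Z$ and each $r\in\{2,1,\frac12,\dots\}$ with $r^\beta\ge\lambda r^2$, add a $(\lambda r^2)^{1/\beta}$-net of $\{x\in\mathcal X:\|x-z\|_\infty\le r\}$. This net needs at most $C\lambda^{-d/\beta}r^{d(1-2/\beta)}$ points. Since $\beta>2$, the total is at most $C\lambda^{-d/\beta}=Cn^{a_0}$.

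Given $x\notin Z$, take a $\rho$-nearest $z\in Z$ and the dyadic $r$ with $r/2<\|x-z\|_\infty\le r$. If $r^\beta\ge\lambda r^2$, the corresponding net gives (26). Otherwise $z$ itself does.

Decompose $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ orthogonally as follows. The space $\mathcal H_1\oplus\mathcal H_2$ consists of the $h$ with $h=0$ and $\nabla h=0$ on $Z$. The space $\mathcal H_2$ consists of the $h$ whose partial derivatives of all orders below $\beta$ vanish on $F$. Then $\dim\mathcal H_0\le C$ and $\dim\mathcal H_1\le Cn^{a_0}$, and $W$ is the identity on $\mathcal H_1\oplus\mathcal H_2$.

By (1), $|h(x)|\le C\rho(x)^2\|h\|_{\mathcal H}$ on $\mathcal H_1$. By Taylor's formula and (26), $|h(x)|\le C\lambda\rho(x)^2\|h\|_{\mathcal H}$ on $\mathcal H_2$. So the diagonal blocks $K_0,K_1,K_2$ of $W^{-1/2}G_tW^{-1/2}$ satisfy
$$\operatorname{tr}K_0\le\operatorname{tr}(W^{-1}G_t),\qquad\operatorname{tr}K_1\le Cn,\qquad\operatorname{tr}K_2\le C\lambda^2n=Cn^{a_0}.$$
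Fischer's determinant inequality gives
$$\log\det(I+W^{-1}G_t)\le\sum_{i=0}^1\dim\mathcal H_i\,\log(1+\operatorname{tr}K_i)+\operatorname{tr}K_2.$$
The claim follows because $n^{a_0}\log(1+Cn)\le Cn^a$. ∎

### Proof of Lemma 4

Drop the index $t$. Let $g'=\mu+\chi'$ be a conditionally independent copy of $g=\mu+\chi$, and let $x'$ and $x$ be their selected maximizers. Given $x$, the vector $\nabla g'(x)$ is Gaussian with total variance $w(x)^2$. By Jensen's inequality,
$$E_tw(x)^4\le E_t|\nabla g'(x)|^4.$$

Since $g(x)\ge g(x')$,
$$g'(x')-g'(x)\le(g'-g)(x')-(g'-g)(x)=(\chi'-\chi)(x')-(\chi'-\chi)(x).$$
The posterior mean has cancelled. Applying (2) to $g'$,
$$|\nabla g'(x)|^4\le C\|g'\|_{C^2}^2\big[(\chi'-\chi)(x')-(\chi'-\chi)(x)\big]^2.$$

If both $\chi$ and $\chi'$ satisfy (6), the right side is at most
$$C\big(\|\mu\|_{C^2}^2+L_t\big)\big(L_tv(x)^2+L_tv(x')^2+t^{-2}\big).$$
The complementary event has probability at most $2t^{-4}$. By Cauchy–Schwarz and the tail bound of Lemma 1, it contributes at most $C(\|\mu\|^2_{C^2}+1)t^{-2}$ to the expectation. Finally, $x$ and $x'$ have the same law. ∎

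### Proof of Lemma 5

We have $I\preceq W_0\preceq CI$ and $\operatorname{tr}G_t\le Ct$. So (8) for $W_0$ and Lemma 3 give $\|S_t\|^2_{V_t^{-1}}\le CB_t$. By Lemma 2, (4) and (7),
$$\|\mu_t-h_t\|_t^2\le CB_t,\qquad\|\mu_t\|_{C^2}^2\le CB_t.$$
Write $g_t-f=\chi_t+(\mu_t-h_t)+(h_t-f)$. Bounding the three terms by (6), (3) and (7) proves (10). Doing the same for gradients, and using $\nabla g_t(x_t)=0$, gives
$$|\nabla f(x_t)|\le C\sqrt{B_t}\,w_t(x_t)+C\eta_t\rho(x_t)+p/t.\tag{27}$$

The first bound in (11) follows from the identity $\sum_{s<t}\log(1+\bar v_s(x_s)^2)=\log\det V_t$, the boundedness of $\bar v_s$, and Lemma 3 with $W=I$.

By (4) and (9), we then have $\sum_{s\le t}E_sv_s(x_s)^2\le CB_t$. Lemma 4 gives $\sum_{s\le t}E_sw_s(x_s)^4\le CB_t^2L_t$, and (9) gives the second bound.

For the third, sum the fourth powers of (27). Since $n_{s+1}\le Cn_s$ and $2a-2<-1$,
$$\sum_s\eta_s^4\rho(x_s)^4\le\sum_sn_s^{2a-2}(n_{s+1}-n_s)\le C.$$
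The remaining terms sum to at most $CB_t^4L_t$.

Finally, for $p\le p_0(\gamma)$ the last two terms of (10) total at most $\gamma/2$. Each round counted in (12) then has $B_t\bar v_s(x_s)^2\ge c\gamma^2$, so (12) follows from (11). ∎

### Proof of Lemma 6

Write $n=n_t$. By (11) and $B_t^2L_t\le4n^{3/5}$,
$$\sum_{s<t}\big(v_s(x_s)^2+w_s(x_s)^4+\rho(x_s)^4\big)\le Cn.$$
Suppose $m_z\ge1$, since otherwise (13) is trivial. Some round $s<t$ assigned to $z$ contributes at most $Cn/m_z$ to this sum. By (5),
$$v_s(z)^2+w_s(z)^4\le Cn/m_z.$$

For $h\in\mathcal H$, (1) gives $|Jh-h|\le C\rho^2\|h\|_{\mathcal H}$. Hence
$$\|Jh\|_s^2\le C\|h\|_{\mathcal H}^2+C\sum_{i<s}\big(h(x_i)^2+\rho(x_i)^4\|h\|_{\mathcal H}^2\big)\le Cn\|h\|^2_{V_t}.$$
By (3), $|h(z)|\le v_s(z)\|Jh\|_s$ and $|\nabla h(z)|\le w_s(z)\|Jh\|_s$. This proves (13).

Let $j_z$ be the least nonnegative integer with $4^{j_z}\ge m_z/n^4$. Then
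$$4^{j_z}\le1+4m_z/n^4,\qquad2^{j_z}\le1+2\sqrt{m_z}/n^2.$$
So (13) gives $W_j\preceq CV_t$, and therefore
$$V_t^{-1}\preceq C(W_j+G_t)^{-1}.\tag{28}$$

In the other direction, if $x_s$ is assigned to $z$, then (1) gives
$$h(x_s)^2\le C\big(4^{-j_z}+2^{-j_z}\rho(x_s)^2+\rho(x_s)^4\big)\|h\|_{W_j}^2\le C\big(4^{-j_z}+\rho(x_s)^4\big)\|h\|_{W_j}^2.$$
Summing over $s<t$,
$$\operatorname{tr}(W_j^{-1}G_t)=\sum_{s<t}\|\phi(x_s)\|^2_{W_j^{-1}}\le C\sum_zm_z4^{-j_z}+Cn\le Cn^4.$$
By Lemma 3, $\log\det(I+W_j^{-1}G_t)\le Cn^a$.

The index $j$ depends on the data, but on $\Omega_p$ the bound (8) holds for all $j$ at once. Also $\log(j_z+2)\le C\log L_t\le Cn^a$, because $m_z\le t$. With (28) we obtain
$$\|S_t\|^2_{V_t^{-1}}\le C\big(n^a+\log(1/p)\big).$$
Lemma 2 now gives (14). ∎

### Proof of Proposition 1

A pointwise inequality between spectral densities implies the same ordering of the kernels. On a compact parameter set, the Gaussian densities lie between multiples of two isotropic Gaussian densities. The Matérn densities lie between two multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$. This defines $\underline k$ and $\bar k$, and proves steadiness in (b).

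By Cauchy–Schwarz, the RKHS embeds in $C^\beta$ when the spectral density has a finite moment of order $2\beta$. This holds for all $\beta$ in (a) and for $\beta<\nu$ in (b).

If a combination of values and first derivatives annihilates $\underline{\mathcal H}$, then the associated exponential polynomial $\sum_z(c_z+ib_z\cdot\omega)e^{i\omega\cdot z}$ vanishes almost everywhere. Its coefficients are therefore zero. This linear independence gives Assumption 1(b).

(a) Let $\ell$ be the length scale of $\underline k$. Up to a common constant, the functions $e^{-\|x\|^2/2\ell^2}x^{\mathbf i}/(\ell^{|\mathbf i|}\sqrt{\mathbf i!})$, indexed by multi-indices $\mathbf i$, form an orthonormal basis of $\underline{\mathcal H}$.

Expand $f(x)e^{\|x\|^2/2\ell^2}=\sum c_{\mathbf i}x^{\mathbf i}$. Cauchy's estimate on the polydisc with radii $\sqrt{1+\mathbf i_j}$ gives $|c_{\mathbf i}|\le C^{|\mathbf i|+1}/\sqrt{\mathbf i!}$. Keeping the terms with $|\mathbf i|<m$ gives an approximation of $f$ with squared RKHS norm at most $C^m$ and squared $C^2$ error at most $C^m/m!$. Choose the least $m\ge1$ with $m!\ge n$. Then $C^m=n^{o(1)}$, which proves Assumption 2 with $a$ arbitrarily small.

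RKHS elements and almost all sample paths of a Gaussian kernel have coefficients $O(2^{|\mathbf i|})$ in the corresponding basis. They satisfy the growth condition by Cauchy–Schwarz. For polynomials and Gaussian mixtures the condition is immediate.

(b) Here $\underline{\mathcal H}$ consists of the restrictions of functions in the Sobolev space of order $s=\nu+d/2$. If $f$ belongs to it, take $f_n=f$.

Otherwise we may assume that $r<s$ and that $r$ is not an integer. Apply a smooth frequency cutoff at $\lambda=n^{1/(2s-4)}$ to a compactly supported $C^r$ extension of $f$. The result has $C^2$ error $O(\lambda^{2-r})$ and Sobolev norm $O(\lambda^{s-r})$. This gives the exponent $(s-r)/(s-2)$, which is below $1/5$ by the hypothesis on $r$. It can be increased, if necessary, to lie in the interval required for $a$.

(c) Fix an open face. By Sard's theorem, for almost every tangential part of $b$, the critical points of the restriction of $f(x)+b\cdot x$ have invertible Hessians. They are then countable, so for almost every normal part of $b$, no normal partial derivative vanishes at any of them.

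There are finitely many faces. Hence for almost every $b$ all critical points are nondegenerate, and by compactness they are finite in number. Finally, the convex function $b\mapsto\max_x(f(x)+b\cdot x)$ is differentiable almost everywhere, and at each point of differentiability the maximizer is unique. ∎
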